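# ReLA: Time–Breakdown Trade-offs in Byzantine-Robust Decentralized Optimization via Recursive Local-Loss Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

Under heterogeneous data, a node's own loss can be blind to most of the global objective, so the node can neither train alone nor judge the models it receives. We show that the local losses of all nodes can certify a model jointly, even though adversaries report some of them. We assume that each honest loss is convex, nonnegative, and at most $C$ times the global loss $F$. This holds under arbitrary label skew with $C$ balanced classes. For every fixed Byzantine fraction $\varepsilon<1/(C+1)$, our Recursive Local-Loss Audit protocol (ReLA) reaches global loss $F^\star/(1-(C+1)\varepsilon)+\eta$ in polynomially many rounds. The threshold is exact and the error floor is optimal within a factor of three. Neither depends on dimension, conditioning, or gradient dissimilarity. We also determine what this robustness costs. For every $q\ge2$, the best breakdown point attainable with $\mathrm{poly}(n)\,\eta^{-q}$ oracle calls lies between $(C+1)^{-q/(q-1)}$ and $C^{-q/(q-1)}$. Thus the attack-free rate $\eta^{-2}$ survives until $\varepsilon\approx1/C^2$, the optimal exponent then grows, and learning becomes impossible at $\varepsilon=1/(C+1)$.

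## 1 Introduction

Nodes in a decentralized learning system cooperate because each sees only part of the data. The same fact makes Byzantine nodes hard to detect: a message that looks wrong to its receiver may describe a class that the receiver has never seen. A useful guarantee should cover this situation, in which training alone fails, and should say how many adversaries can be tolerated and at what cost.

### 1.1 Motivation and Related Work

Most robust methods compare vectors geometrically, on a server (Yin et al., 2018; Karimireddy et al., 2022) or over a graph (Gaucher et al., 2025). Their analyses bound the variance of the honest gradients, typically by $G^2+B^2\|\nabla F\|^2$. Under this condition, Allouah et al. (2023) show that the breakdown point is at most $1/(2+B^2)$, and Ruan et al. (2026) give tight error bounds for robust SGD. However, $B^2$ can be as large as the condition number, so ill-conditioning alone can void these guarantees. Bao et al. (2024) address label skew directly, but need server data from every class and bound the error through gradient dissimilarity.

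Other methods evaluate received models on trusted data (Xie et al., 2019; Li et al., 2020; Guo et al., 2022). Our starting point is LASA (Anonymous, 2027), which weights candidates by a softmax of the receiver's own loss and needs no honest majority. Its analysis assumes that every local gradient approximates the global one, so that self-only training already satisfies the same worst-case bound. An advantage from cooperation is established only under a condition on the trajectory. Outside that assumption, one Byzantine neighbor can move a node arbitrarily far in a direction that its loss ignores (Appendix C.3).

With unlimited computation, conditions on loss values are known to suffice. Examples are resilience (Steinhardt et al., 2018), redundancy (Gupta & Vaidya, 2020), and small discrepancy (Konstantinov et al., 2020). The associated procedures search over subsets or maximize differences of losses, and exploiting resilience efficiently can be hard (Hopkins & Li, 2019). Efficient multiplicative guarantees are available for special problems, such as regression under certifiable moment bounds (Klivans et al., 2018). This leaves the following question:

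*When no single node can recognize a good global model, can local-loss evaluations still yield one efficiently, and against how many Byzantine nodes?*

### 1.2 Our Contributions

We answer this question for convex losses satisfying $f_j\le CF$.

- **Cooperation up to the exact breakdown point.** ReLA gives each honest node a multiplicative guarantee on the *global* loss for every $\varepsilon<1/(C+1)$, without being told the number of Byzantine nodes (Theorem 3.1). When $F^\star=0$ there is no error floor. No protocol tolerates a larger fraction or improves the floor by more than a factor of three (Theorem 4.1).
- **A trade-off between time and breakdown point.** With $\eta^{-q}$ oracle calls, the optimal breakdown point is $C^{-q/(q-1)}$, up to replacing $C$ by $C+1$ (Theorem 4.2). The lower bound covers all randomized protocols with unlimited communication and computation. We know of no earlier characterization of this kind in Byzantine-robust optimization.
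- **A separation from existing rules.** We give a least-squares problem with $C=3$ and one Byzantine node on which every symmetric gradient aggregator stalls, whereas ReLA converges to the optimum (Appendix C.3).

Our construction borrows three ideas. Averaged linearizations serve as accuracy certificates, as in Nemirovski et al. (2010). A false claim is pursued until it becomes checkable, in the spirit of refereed delegation (Canetti et al., 2013). The terms of a sum are examined at random accuracies, as in precision sampling (Andoni et al., 2011).

**Paper organization.** Section 2 defines the model and the audits. Section 3 presents ReLA, Section 4 gives the lower bounds, and Section 5 concludes. Pseudocode and proofs appear in Appendices A–C.

## 2 Loss Domination and Local-Loss Audits

There are $n\ge2$ nodes, divided into an honest set $\mathcal H$ of size $h$ and a fixed, unknown Byzantine set $\mathcal B$ of size $b=\varepsilon n$. Each honest node wants to minimize

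$$F(x)=\frac1h\sum_{j\in\mathcal H}f_j(x)$$

over a compact convex set $\mathcal X\subset\mathbb R^d$. Rounds are synchronous, and the graph is complete except in Corollary 3.2. Byzantine nodes may collude and send arbitrary, receiver-dependent messages. They know all losses and the entire past, including every coin already tossed.

**Assumption 1 (Convex losses).** *A known function $\psi$ is 1-strongly convex on $\mathcal X$ for a norm $\|\cdot\|$, and $\max_{\mathcal X}\psi-\min_{\mathcal X}\psi\le D^2/8$. Each honest $f_j:\mathcal X\to[0,M]$ is convex. Node $j$ accesses it through an oracle returning the value and a subgradient of dual norm at most $M/D$.*

This is the usual mirror-descent setting, and it implies that $\mathcal X$ has diameter at most $D$. The *Euclidean case* has $\psi=\frac12\|x-x_0\|_2^2$, with $\mathcal X$ inside the ball of radius $D/2$ around $x_0$.

**Assumption 2 (Loss domination).** *There are known constants $C\ge1$ and $\sigma\ge0$ such that*

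$$f_j(x)\le C\,F(x)+\sigma\qquad\text{for all }j\in\mathcal H,\ x\in\mathcal X.\tag{2.1}$$

Under label skew, $f_j=\sum_y p_{jy}\phi_y$, where $\phi_y\ge0$ is the population loss on class $y$. Then (2.1) holds with $\sigma=0$ and $C=\max_{j,y}p_{jy}/\bar p_y$, where $\bar p$ is the honest average of the label distributions. Ten balanced classes therefore give $C\le10$, however they are split among the nodes.

More generally, $C$ can be any bound on the density ratio between a local distribution and the honest mixture. A common nonnegative regularizer preserves (2.1), and $\sigma$ absorbs sampling error. The assumption places no lower bound on $f_j$, so a node may learn nothing by training alone.

**Queries.** Each honest node runs its own instance of the protocol and answers the queries of the others. In one round, it sends a point $y$ to all nodes and receives from each node $j$ a claimed value $v_j$ and subgradient $g_j$. It replaces the reply by $(0,0)$ if the reply is missing, violates the bounds in Assumption 1, or comes from a node it has already convicted.

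Fix $c=C+1$ and $\theta=c/n$. If $\varepsilon\le1/(C+1)$, then $\theta h\ge C$, so (2.1) gives

$$f_j\le\theta S+\sigma\quad(j\in\mathcal H),\qquad S:=\sum_{j\in\mathcal H}f_j.\tag{2.2}$$

**Definition 1 (Probes, cuts, and audits).** Let $a$ be an affine function with $\|\nabla a\|_*\le M/D$. A *probe* of $a$ at accuracy $\xi$ makes $N=\lceil((c+1)M/\xi)^2\rceil$ queries $y_1,\dots,y_N$. They are chosen by dual averaging with the directions $d_s=\theta\sum_jg_{j,s}-\nabla a$. The probe returns

$$\bar y=\frac1N\sum_sy_s,\qquad \bar v=\frac1N\sum_s\sum_{j=1}^nv_{j,s},\qquad a_j(z)=\frac1N\sum_s\big(v_{j,s}+\langle g_{j,s},z-y_s\rangle\big).$$

The affine function $a_j$ is a *cut owned by $j$* and a *child* of $a$. An *audit* of a cut $a$ probes it and *convicts* its owner if

$$a(\bar y)>\theta\bar v+\sigma.\tag{2.3}$$

A cut is its owner's claim that its loss lies above an affine function everywhere. An audit searches for a point where this claim is too large relative to the losses that all nodes report. Honest nodes are never convicted, because Byzantine reports are nonnegative.

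**Notation.** We write $x^\star$ for a minimizer of $F$, $F^\star=F(x^\star)$, $[n]=\{1,\dots,n\}$, and $\rho=\theta b=c\varepsilon$. Constants hidden by $\mathcal O(\cdot)$ are absolute.

## 3 ReLA: Recursive Local-Loss Audits

Probing the zero function is ordinary training on the sum of all reported losses. Byzantine nodes can spoil its result only by supplying cuts that are large at $x^\star$. They make the optimum look bad, so training never visits it.

One audit need not expose such a cut, since accomplices can inflate their own reports to cover it. Their total weight in (2.3), however, is only $\rho<1$. To cover a cut that is too large at $x^\star$ by $t$, they must issue children that are too large by about $t/\rho$ on average. Cuts never exceed $2M$, so this cannot continue for long.

The difficulty is to follow the lie, since each audit creates $n$ children and neither $\mathcal B$ nor $x^\star$ is known. ReLA uses the fact that larger lies can be exposed by cheaper audits. It expands $k$ generations in full and then samples descendants together with guesses for the sizes of their lies. Larger guesses are sampled more often. After any conviction, it discards that node and restarts. Appendix A gives the details.

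**Theorem 3.1.** *Suppose that Assumptions 1–2 hold. Fix $q\ge2$, an integer $k\ge1$, $\eta\in(0,M]$, and $\delta\in(0,1)$. If*

$$\varepsilon\le2^{-9/k}\,(C+1)^{-q/(q-1)},\tag{3.1}$$

*then the output $\hat x$ of ReLA at any honest node satisfies, with probability at least $1-\delta$,*

$$F(\hat x)\le\frac{F^\star+(b/h)\,\sigma}{1-(C+1)\varepsilon}+\eta.\tag{3.2}$$

*The expected number of rounds is $\mathcal O\big((b+1)\,k^2C^2n^k\log(n/\delta)\,(4M/\eta)^q\big)$.*

Every $\varepsilon<1/(C+1)$ satisfies (3.1) for suitable constants $q$ and $k$. These two parameters set the computational effort, while (3.2) adapts to the actual Byzantine fraction. In particular, the floor vanishes when $b=0$, and also when $F^\star=\sigma=0$.

The guarantee extends to sparse graphs when routes are known. Suppose that node $i$ fixes a path to every node and relays its queries along these paths. Let $\varepsilon_i$ be the fraction of its $n$ paths that contain a Byzantine node.

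**Corollary 3.2.** *Suppose that Assumptions 1–2 hold with $\sigma=0$ and that node $i$ runs ReLA with $c=2C$. If $\varepsilon_i\le2^{-9/k}(2C)^{-q/(q-1)}$, then with probability at least $1-\delta$,*

$$F(\hat x)\le\frac{F^\star}{(1-2C\varepsilon_i)^2}+\eta.$$

*The expected number of relayed queries is bounded as in Theorem 3.1, with $\varepsilon_in$ in place of $b$.*

## 4 Limits on the Breakdown Point and the Running Time

We first show that unlimited time does not improve the threshold in Theorem 3.1, and improves its multiplicative floor by at most a constant factor.

**Theorem 4.1.** *Let $C\ge2$, $\sigma=0$, $h\ge2$, and $b\ge1$. For every protocol, there are an instance satisfying Assumptions 1–2 and an honest node whose output $\hat x$ has the following property.*

*(i) If $\varepsilon\ge1/(C+1)$, then $F^\star=0$, but $F(\hat x)\ge M/(2C)$ with probability at least $1/2$.*

*(ii) If $\varepsilon<1/(C+1)$, then $F^\star>0$ and*

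$$\mathbb E[F(\hat x)]-F^\star\ge\frac{C\varepsilon}{2(1-(C+1)\varepsilon)}\,F^\star.$$

The floor in (3.2) exceeds this bound by the factor $2(C+1)/C\le3$. We next show that the growth of the exponent $q$ with $\varepsilon$ is also unavoidable.

**Definition 2 (Time-bounded breakdown point).** For fixed $C$ and $q$, let $\varepsilon^\star(q)$ be the supremum of all $\bar\varepsilon$ for which there are a polynomial $P$ and a protocol with two properties:

- For every $\eta\in(0,M]$, each honest node makes at most $P(n)(M/\eta)^q$ oracle calls in every execution.
- Whenever Assumptions 1–2 hold with $F^\star=\sigma=0$ and $\varepsilon\le\bar\varepsilon$, each honest node attains $F(\hat x)\le\eta$ with probability at least $2/3$.

Communication and all other computation are unrestricted.

**Theorem 4.2.** *For all $C\ge2$ and $q\ge2$,*

$$(C+1)^{-q/(q-1)}\ \le\ \varepsilon^\star(q)\ \le\ C^{-q/(q-1)}.\tag{4.1}$$

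*If only Euclidean instances are allowed, the same lower bound holds, with the upper bound $(75/C)^{q/(q-1)}$.*

The exponent $q=2$ is necessary even without attacks (Nemirovski & Yudin, 1983). Up to replacing $C$ by $C+1$, the problem therefore has three regimes.

| Byzantine fraction | Optimal exponent of $M/\eta$ |
|---|---|
| $\varepsilon<1/C^2$ | $2$, as without attacks |
| $1/C^2<\varepsilon<1/C$ | $\log(1/\varepsilon)\,/\,\log(1/(C\varepsilon))$ |
| $\varepsilon\ge1/C$ | no protocol succeeds |

For $C=10$, the attack-free exponent is attainable for $\varepsilon<1/121$ and unattainable for $\varepsilon>1/100$. At $\varepsilon=0.03$, the optimal exponent lies between $2.9$ and $3.2$. Some finite exponent suffices for every $\varepsilon<1/11$.

## 5 Discussion and Conclusion

Local losses can protect a shared objective even when each is uninformative alone, provided that nodes use them to test one another's claims. Under loss domination, this gives the exact breakdown point and a floor that does not depend on gradient geometry. It also shows that the breakdown point depends on the time available.

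These results concern complexity. We have not optimized the factors in $n$ or tested ReLA empirically. Unlike LASA, it needs the constants $C$, $\sigma$, and $M$, and it needs routes on sparse graphs. Its honest outputs all have low global loss but need not coincide. Closing the gap between $C$ and $C+1$ in (4.1), finding the trade-off for smooth losses, and treating nonconvex models remain open.

## A Pseudocode for ReLA

Set $\Lambda=(128\,c^k)^{1/(q-1)}>1$ and $J=\lceil\log_2(n/\delta)\rceil$. A conviction immediately ends the current epoch, including all pending calls.

**Algorithm 1: Check$(a,t)$, for a cut $a$ and $0<t\le2M$**

1. Audit $a$ and all its descendants in generations $1,\dots,k-1$, each at accuracy $t/(2k)$. This produces the $k$-th generation of cuts $\{a_w:w\in[n]^k\}$, where $w$ lists the successive owners.
2. For each $w$ and each $t'\in\{\Lambda t,2\Lambda t,4\Lambda t,\dots\}$ with $t'\le2M$, select the pair $(w,t')$ with probability $\min\{1,\,16\,\theta^kt'/t\}$. Use fresh independent coins.
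3. For each selected pair, call Check$(a_w,t')$ twice.

**Algorithm 2: One epoch of ReLA at an honest node**

1. Probe the zero function at accuracy $\eta/2$, obtaining $\hat x=\bar y$ and cuts $a_1,\dots,a_n$.
2. For each $j\in[n]$, call Check$(a_j,\eta/2)$ a total of $J$ times.
3. If no conviction has occurred, output $\hat x$. After a conviction, replace all future replies of that node by $(0,0)$ and start a new epoch.

## B Proofs for ReLA

We prove the following statement, which implies both results of Section 3.

**Theorem B.1.** *Suppose that Assumption 1 and (2.2) hold with $\theta=c/n$ for some $c\ge1$, and that $\varepsilon\le2^{-9/k}c^{-q/(q-1)}$. For every fixed $z\in\mathcal X$, with probability at least $1-\delta$,*

$$S(\hat x)\le\frac{S(z)+b\sigma}{1-\rho}+\frac\eta\theta.\tag{B.1}$$

*The expected number of rounds is $\mathcal O\big((b+1)k^2c^2n^kJ(4M/\eta)^q\big)$.*

We work under these hypotheses throughout. They give $\rho<1$ and

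$$\rho^k\Lambda\le2^{-9}\cdot128^{1/(q-1)}\le\tfrac14.\tag{B.2}$$

### B.1 Properties of One Audit

We use the standard regret bound for dual averaging, that is, follow-the-regularized-leader with a suitably scaled regularizer $\psi$ (Shalev-Shwartz, 2012, Theorem 2.11). For any adaptively chosen directions with $\|d_s\|_*\le G$, and all $z\in\mathcal X$,

$$\frac1N\sum_{s=1}^N\langle d_s,y_s-z\rangle\le\frac{GD}{\sqrt N}.\tag{B.3}$$

By construction, every cut has slope at most $M/D$ and is at most $2M$ on $\mathcal X$. A cut owned by an honest node $j$ lies below $f_j$.

**Lemma B.2.** *Every probe of $a$ at accuracy $\xi$ satisfies $S(\bar y)\le\bar v$ and*

$$a(z)-\theta\sum_{j=1}^na_j(z)\le a(\bar y)-\theta\bar v+\xi.\tag{B.4}$$

*No audit convicts an honest node.*

*Proof.* Honest values are exact and all other values are nonnegative. Convexity of $S$ therefore gives $S(\bar y)\le\bar v$.

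The directions have dual norm at most $(c+1)M/D$, so the right side of (B.3) is at most $\xi$. Its left side equals $\theta\bar v-\theta\sum_ja_j(z)-a(\bar y)+a(z)$. This proves (B.4).

If an honest node $j$ owns $a$, then $a(\bar y)\le f_j(\bar y)\le\theta S(\bar y)+\sigma\le\theta\bar v+\sigma$, so (2.3) fails. □

For the analysis only, define a level $m\ge0$ and the *excess* of a cut by

$$m=\frac{\theta S(z)+\sigma}{1-\rho},\qquad\Delta(a)=\max\{a(z)-m,\,0\}\le2M.$$

**Lemma B.3.** *If an audit of $a$ at accuracy $\xi$ produces no conviction, then*

$$\Delta(a)\le\theta\sum_{j\in\mathcal B}\Delta(a_j)+\xi.\tag{B.5}$$

*Proof.* Since (2.3) fails, (B.4) and the validity of honest cuts give

$$a(z)\le\theta S(z)+\sigma+\theta\sum_{j\in\mathcal B}a_j(z)+\xi.$$

Subtracting the identity $m=\theta S(z)+\sigma+\theta bm$ yields $a(z)-m\le\theta\sum_{j\in\mathcal B}(a_j(z)-m)+\xi$. Taking positive parts proves (B.5). □

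### B.2 Detection Probability and Cost

**Lemma B.4.** *Suppose that Check$(a,t)$ is called with $\Delta(a)\ge t$. Conditional on any preceding history, the call produces a conviction with probability at least $1/2$.*

*Proof.* We use induction on $\lfloor\log_\Lambda(2M/t)\rfloor$, which decreases in every recursive call.

Suppose that Step 1 produces no conviction. Applying (B.5) through $k$ generations gives

$$t\le\Delta(a)\le\theta^k\sum_{w\in\mathcal B^k}\Delta(a_w)+\frac t{2k}\sum_{\ell=0}^{k-1}\rho^\ell\le\theta^k\sum_{w\in\mathcal B^k}\Delta(a_w)+\frac t2.$$

Call $w\in\mathcal B^k$ *heavy* if $\Delta(a_w)\ge\Lambda t$. By (B.2), the other words contribute at most $\rho^k\Lambda t\le t/4$ to the right side. Hence

$$\theta^k\sum_{w\text{ heavy}}\Delta(a_w)\ge t/4.\tag{B.6}$$

If $\Lambda t>2M$, no word can be heavy, so Step 1 must have produced a conviction. This is the base case.

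Otherwise, for each heavy $w$, let $t_w$ be the largest value in the grid of Step 2 with $t_w\le\Delta(a_w)$. Then $t_w>\Delta(a_w)/2$, and (B.6) gives

$$\sum_{w\text{ heavy}}16\,\theta^k\,t_w/t\ge2.$$

The pairs $(w,t_w)$ are determined before the coins of Step 2 are tossed. Either one of them is selected with certainty, or the probability that none is selected is at most $e^{-2}$.

If one is selected, avoiding a conviction requires both of its recursive calls to finish without one. The induction hypothesis holds for every history, so this has conditional probability at most $1/4$. The total probability of no conviction is at most $e^{-2}+1/4<1/2$. □

**Lemma B.5.** *Let $A=4k^2(c+1)^2n^{k-1}$. Conditional on any preceding history, Check$(a,t)$ uses at most $2A(2M/t)^q$ rounds in expectation.*

*Proof.* Put $r=2M/t\ge1$. Step 1 makes at most $2n^{k-1}$ audits, each with $\lceil k^2(c+1)^2r^2\rceil\le2k^2(c+1)^2r^2$ rounds. It therefore uses at most $Ar^2$ rounds.

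By the same induction as above, the expected cost of Step 3 is at most

$$\sum_{s\ge0}n^k\cdot16\,\theta^k\Lambda2^s\cdot2\cdot2A\Big(\frac r{\Lambda2^s}\Big)^q=64\,Ac^k\Lambda^{1-q}r^q\sum_{s\ge0}2^{s(1-q)}\le Ar^q.$$

Here we used $q\ge2$ and $\Lambda^{q-1}=128c^k$. Since $r^2\le r^q$, the claim follows. □

### B.3 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem B.1.* Honest nodes are never convicted. A previously convicted node owns only zero cuts in later epochs, and these cannot satisfy (2.3). There are thus at most $b+1\le n$ epochs. By Lemma B.5, each has conditional expected cost at most

$$\lceil(2(c+1)M/\eta)^2\rceil+2nJA(4M/\eta)^q,$$

which proves the bound on rounds.

Suppose that Step 1 of an epoch produces a cut with $\Delta(a_j)\ge\eta/2$. By Lemma B.4, that epoch ends without a conviction with conditional probability at most $2^{-J}\le\delta/n$. Hence, with probability at least $1-\delta$, all cuts from Step 1 of the final epoch satisfy $a_j(z)\le m+\eta/2$.

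On this event, Lemma B.2 with $a=0$ gives

$$\theta S(\hat x)\le\theta\bar v\le\theta\sum_{j=1}^na_j(z)+\frac\eta2\le\theta S(z)+\rho m+\eta=\frac{\theta S(z)+\rho\sigma}{1-\rho}+\eta.$$

Dividing by $\theta$ proves (B.1). □

*Proof of Theorem 3.1.* Condition (3.1) implies $\varepsilon<1/(C+1)$, so (2.2) holds with $c=C+1$. Apply Theorem B.1 with $z=x^\star$, divide by $h$, and use $\theta h\ge C\ge1$. □

*Proof of Corollary 3.2.* Honest relays accept a message only from the appropriate neighbor on its path. Replies along paths without Byzantine nodes are therefore authentic. Let $\mathcal H'$ be the set of endpoints of these paths, and treat the other $\varepsilon_in$ nodes as Byzantine.

Write $S'=\sum_{j\in\mathcal H'}f_j$ and $u=h-|\mathcal H'|$, so that $b+u=\varepsilon_in$ and $u/h\le\varepsilon_i$. Assumption 2 gives $S'\ge(h-Cu)F$. Moreover,

$$h-Cu\ge h(1-C\varepsilon_i),\qquad h-Cu\ge n-C(b+u)\ge n/2.$$

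It follows that $f_j\le CF\le(2C/n)S'$ for $j\in\mathcal H'$. Theorem B.1 with $c=2C$ now yields

$$(h-Cu)F(\hat x)\le S'(\hat x)\le\frac{hF^\star}{1-2C\varepsilon_i}+\frac{\eta n}{2C}.$$

Divide by $h-Cu$, using its first lower bound for the first term and its second for the second. □

## C Lower Bounds: Proofs and Additional Results

### C.1 Proof of Theorem 4.1

We use the standard argument with two indistinguishable instances (see, e.g., Karimireddy et al., 2022). Take $\mathcal X=[0,1]$ and two disjoint groups of $b'\le b$ nodes, with losses $ux$ and $u(1-x)$. All remaining nodes have the constant loss $v$. Among them, $b-b'$ are always Byzantine and $h-b'$ are always honest.

In instance 1 the second group is Byzantine, and in instance 2 the first group is. All nodes follow the protocol with their assigned losses. An always-honest node thus has the same output distribution in both instances. The two objectives $F_1,F_2$ have the same minimum $F^\star=(h-b')v/h$, and

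$$F_1(x)+F_2(x)-2F^\star=b'u/h\qquad\text{for all }x.\tag{C.1}$$

(i) Here $Cb\ge h$. Choose $b'=\lceil h/C\rceil\le\min\{b,h-1\}$, $u=M$, and $v=0$. Domination holds because $Cb'/h\ge1$. The right side of (C.1) is at least $M/C$, so every output has loss at least $M/(2C)$ in one of the two instances. The claim follows.

(ii) Here $Cb<h$. Choose $b'=b$, $v=1$, and $M=u=C(h-b)/(h-Cb)$. The constant losses are dominated because $CF^\star>C-1\ge1$. For the honest group in instance 1, domination reads $ux(h-Cb)\le C(h-b)$, which holds on $[0,1]$. Instance 2 is symmetric. By (C.1), one instance has expected excess loss at least

$$\frac{bu}{2h}=\frac{Cb}{2(h-Cb)}\,F^\star.$$

Since $h-Cb=n(1-(C+1)\varepsilon)$, this is the stated bound. □

### C.2 Proof of Theorem 4.2

**Achievability.** Given $\bar\varepsilon<(C+1)^{-q/(q-1)}$, choose $k$ so that $\bar\varepsilon$ satisfies (3.1). Run ReLA with $\delta=1/6$, and stop after six times its expected-round bound, computed with $n$ in place of $b+1$. By Markov's inequality, each honest node succeeds with probability at least $2/3$. Each node answers at most $n$ queries per round. This proves the lower bound on $\varepsilon^\star(q)$.

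For the upper bound, we build an instance whose optimum encodes the set $\mathcal B$. The oracles reveal nothing about $\mathcal B$ until a query essentially guesses $L$ of its members at once.

**Parameters.** Fix a rational $\varepsilon$ with $C^{-q/(q-1)}<\varepsilon<1/C$. Then $\varepsilon<(C\varepsilon)^q$, so we can choose $\lambda>1/(C\varepsilon)>1$ with $\varepsilon\lambda^q<1$. Next choose $\gamma\in(0,(1-\varepsilon)/2)$ such that

$$\frac{1-\varepsilon}{\lambda\varepsilon(1-\varepsilon-2\gamma)}\le C-\gamma.\tag{C.2}$$

Choose an integer $\beta\ge1/\gamma$ for which $\beta/\varepsilon$ is an integer and $e^{-2\gamma^2\beta}\le\varepsilon^2/2$. For a large integer $L$, set $b=\beta L$ and $n=b/\varepsilon$.

**Construction.** Let $\mathcal X$ be the simplex of probability distributions $\mu$ on the $b$-element subsets $T\subset[n]$. We use the $\ell_1$ norm and negative entropy, so $D=\sqrt{8n}$ is admissible. Write $\mu_W=\mu(T\supseteq W)$, which is linear in $\mu$.

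Call $T$ *near* if $|T\cap\mathcal B|>(\varepsilon+\gamma)b$, and *far* otherwise. For $j\in\mathcal H$, define

$$\Phi(\mu)=\max\Big\{\lambda^L\max_{|W|=L,\ W\not\subseteq\mathcal B}\mu_W,\ \ \frac{\lambda^L}\gamma\,\mu(T\text{ near},\,T\ne\mathcal B)\Big\},$$

$$f_j(\mu)=\max\Big\{\Phi(\mu),\ \max_{W\ni j,\ |W|<L}\lambda^{|W|}\mu_W\Big\}.$$

Each loss is a maximum of linear functions with coefficients in $[0,\lambda^L/\gamma]$. Assumption 1 therefore holds with $M=\sqrt{8n}\,\lambda^L/\gamma$. All honest losses vanish at the point mass on $\mathcal B$, so $F^\star=0$.

**Domination.** Since $f_j\ge\Phi$ for every honest $j$, we have $\Phi\le F$. Fix any $W$ with $|W|<L$, possibly empty. Every far $T$ contains at least

$$(1-\varepsilon-\gamma)b-L\ge(1-\varepsilon-2\gamma)b$$

nodes of $\mathcal H\setminus W$. For every $i\in\mathcal H\setminus W$, the function $\lambda^{|W|+1}\mu_{W\cup\{i\}}$ is one of the linear pieces of $f_i$. Summing over these $i$ gives

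$$\lambda^{|W|+1}(1-\varepsilon-2\gamma)\,b\;\mu(T\supseteq W,\,T\text{ far})\le hF(\mu).$$

By (C.2) and $h/b=(1-\varepsilon)/\varepsilon$,

$$\lambda^{|W|}\mu(T\supseteq W,\,T\text{ far})\le(C-\gamma)F(\mu).\tag{C.3}$$

If $W$ contains an honest node, then $T\supseteq W$ forces $T\ne\mathcal B$. The near sets then contribute at most $\gamma\Phi\le\gamma F$ to $\lambda^{|W|}\mu_W$. Hence $f_j\le CF$, and Assumption 2 holds with $\sigma=0$.

Taking $W=\emptyset$ in (C.3) also gives

$$F(\mu)\ge\mu(T\text{ far})/C.\tag{C.4}$$

**Indistinguishability.** For all $j\in[n]$, define reference losses that do not depend on $\mathcal B$:

$$f_j^0(\mu)=\max\Big\{\lambda^L\max_{|W|=L}\mu_W,\ \max_{W\ni j,\ |W|<L}\lambda^{|W|}\mu_W\Big\}.$$

Order the linear pieces independently of $\mathcal B$, placing the piece for near sets last. Every oracle returns the coefficients of its first maximizing piece. Let $W(\mu)$ be the first $L$-element set maximizing $\mu_W$. Averaging over $W$ and using $b\ge2L$, we get

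$$\mu_{W(\mu)}\ge\binom bL\Big/\binom nL\ge(\varepsilon/2)^L.$$

Call $\mu$ *revealing* if $W(\mu)\subseteq\mathcal B$ or $\mu(T\text{ near})\ge\gamma(\varepsilon/2)^L$. At a non-revealing point, the first maximizing piece of $f_j^0$ is also a piece of $f_j$, and the piece for near sets is strictly smaller. The two oracles therefore give identical answers. By (C.4), such a point also has $F(\mu)\ge1/(2C)$.

Now choose $\mathcal B$ uniformly among the $b$-element sets. For fixed $\mu$, we have $\Pr[W(\mu)\subseteq\mathcal B]\le\varepsilon^L$. For fixed $T$, the inequality of Hoeffding (1963) for sampling without replacement gives

$$\Pr[T\text{ near}]\le e^{-2\gamma^2b}\le(\varepsilon^2/2)^L.$$

Markov's inequality then yields

$$\Pr[\mu\text{ is revealing}]\le\varepsilon^L+\varepsilon^L/\gamma\le2\varepsilon^L/\gamma.$$

Consider a protocol with at most $Q$ oracle calls per node. In its *reference execution*, every node $j$ uses $f_j^0$. This execution has at most $n(Q+1)$ query points and outputs, all independent of $\mathcal B$. In the real execution, let each Byzantine node $j$ follow the protocol using $f_j^0$, and couple the coins of the two executions.

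If no reference point is revealing, the executions coincide by induction over time, and every honest output has loss at least $1/(2C)$. This event has probability at least $1/2$ whenever

$$n(Q+1)\le\gamma\,\varepsilon^{-L}/4.\tag{C.5}$$

By averaging, the same failure probability is attained for some fixed $\mathcal B$.

Take $\eta=1/(3C)$. Since $n$ is linear in $L$, the budget $Q=P(n)(M/\eta)^q$ is at most $\mathrm{poly}(L)\,\lambda^{qL}$. Because $\varepsilon\lambda^q<1$, it satisfies (C.5) for large $L$. Thus $\varepsilon^\star(q)\le\varepsilon$. Letting $\varepsilon$ decrease to $C^{-q/(q-1)}$ proves (4.1).

**The Euclidean case.** If $(75/C)^{q/(q-1)}\ge1/C$, the claim follows from Theorem 4.1(i). Otherwise $C>75$, and we fix a rational $\varepsilon$ with $(75/C)^{q/(q-1)}<\varepsilon<1/C$.

Set $b=3L$ and $\lambda=4/(C\varepsilon)$, choosing $L$ so that $n=b/\varepsilon$ is an integer. Now call $T$ near if $|T\cap\mathcal B|\ge L-1$. Replace $\Phi$ by

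$$\Phi(\mu)=(7\lambda)^L\max_{|W|=L,\ W\not\subseteq\mathcal B}\mu_W,$$

and use the same coefficient $(7\lambda)^L$ for the $L$-element sets in $f_j^0$.

The losses now depend only on $x=(\mu_W)_{1\le|W|\le L}$, and we let $\mathcal X$ be the set of these vectors. Since

$$\sum_{\ell\le L}\binom{3L}\ell\le2^L(3/2)^{3L}\le7^L,$$

this set lies in the Euclidean ball of radius $7^{L/2}$ around the origin. Each piece has gradient norm at most $(7\lambda)^L$. As $4\cdot7^{3/2}<75$, Assumption 1 holds with $D=2\cdot7^{L/2}$ and $M=2(75/(C\varepsilon))^L$. Again $F^\star=0$.

For $|W|<L$, every far $T$ contains at least $L$ nodes of $\mathcal H\setminus W$. The argument for (C.3) therefore gives the factor $h/(\lambda L)\le3C/4$ in place of $C-\gamma$, and (C.4) remains valid.

If $j\in W$ is honest, every near $T\supseteq W$ contains $W'\cup\{j\}$ for some $(L-1)$-element set $W'\subseteq\mathcal B$. There are at most $7^L$ such sets, and each has $\mu_{W'\cup\{j\}}\le\Phi/(7\lambda)^L$. The near sets thus contribute at most $\Phi\le F\le CF/4$ to $\lambda^{|W|}\mu_W$. This proves domination.

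The real and reference oracles now agree unless $W(\mu)\subseteq\mathcal B$. The two executions therefore differ with probability at most $nQ\varepsilon^L$.

Represent each reference output by a distribution $\mu$ chosen independently of $\mathcal B$. A fixed $T$ is near with probability at most $7^L\varepsilon^{L-1}$. Hence all outputs satisfy $\mu(T\text{ far})\ge1/2$, and so have loss at least $1/(2C)$, except with probability at most $2n\,7^L\varepsilon^{L-1}$.

For $\eta=1/(3C)$ and $Q=P(n)(M/\eta)^q$, both exceptional probabilities tend to zero as $L\to\infty$, because $\varepsilon(75/(C\varepsilon))^q<1$ and $7\varepsilon<1$. The protocol therefore fails for some fixed $\mathcal B$, as before. □

### C.3 Two Quadratic Examples

**Self-only training and LASA.** On $\mathbb R^2$, let half of the honest nodes have loss $x_1^2$ and the other half $x_2^2$. Then $C=2$ and $F^\star=\sigma=0$.

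Self-only gradient descent from $(1,1)$ never changes one of the coordinates, so $F\ge1/2$ at all times. Under LASA, a Byzantine neighbor can send the receiver's own candidate, shifted along the coordinate that the receiver's loss ignores. At every temperature, this message receives a positive weight that does not depend on the size of the shift. The next iterate can therefore have arbitrarily large global loss.

This does not contradict the theorems for LASA, whose gradient heterogeneity assumption fails here. ReLA, run on any ball containing the origin, attains $F\le\eta$ for every $\varepsilon<1/3$.

**Symmetric gradient aggregation.** Let $n\ge5$ and $\mathcal B=\{n\}$. In $\mathbb R^n$, put $u_j=e_j-\mathbf 1/n$, let $\Pi$ be the orthogonal projection onto $u_n^\perp$, and define

$$f_j(x)=\tfrac12(1+\langle u_j,x\rangle)^2+\tfrac12\|\Pi x\|_2^2,\qquad j<n.$$

Write $x=s\,nu_n+z$ with $z\perp u_n$. Then $1+\langle u_j,x\rangle=1-s+\langle u_j,z\rangle$ and $\sum_{j<n}\langle u_j,z\rangle=0$. Consequently,

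$$F\ge\tfrac12(1-s)^2+\tfrac12\|z\|_2^2,\qquad f_j\le(1-s)^2+\tfrac32\|z\|_2^2\le3F,$$

and $F^\star=F(nu_n)=0$. Theorem 3.1 applies on the ball of radius $n$, with $C=3$ and $M=\mathcal O(n^2)$.

At a point $x=t\mathbf 1$, all honest nodes report the same value, and node $j$ reports the gradient $u_j+t\mathbf 1$. Let the Byzantine node report that value and $u_n+t\mathbf 1$. The collection of reports is then invariant under simultaneous permutations of nodes and coordinates.

Any deterministic aggregator that treats nodes symmetrically and commutes with coordinate permutations must therefore return a multiple of $\mathbf 1$. This includes the geometric median, the coordinate-wise median, the trimmed mean, and centered clipping, with or without momentum. Started at the origin, the resulting gradient method never leaves the line $\mathbb R\mathbf 1$, on which $F\ge1/2$.

Finally, when $z=0$ the mean squared norm of the honest gradients equals $(n-1)^2\|\nabla F\|_2^2$. Any $(G,B)$ bound on $\mathbb R^n$ thus has $B^2\ge(n-1)^2-1$. The corresponding breakdown point $1/(2+B^2)$ is below $1/n$, so guarantees based on that condition do not cover even one Byzantine node.
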